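\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Gam}{\mathrm{Gamma}}
\newcommand{\ua}{\underline a}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Perrw}{\P_{\mathrm{errw}}}
\newcommand{\Psrw}{\P_{\mathrm{srw}}}

\title{The Entropy Rate of Edge-reinforced Random Walks on Finite Graphs:\\
A Local Formula with Graph-independent Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge-reinforced random walk (ERRW) on a finite graph is a mixture of reversible
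Markov chains. Ding and Anantharam showed that its entropy rate is the mean entropy
rate of these chains, and they bounded it from above in closed form. On regular graphs
with constant weights, their bound grows linearly with the number of vertices.

We prove lower and upper bounds whose difference does not grow with the graph. On every
finite connected simple graph with $m\ge2$ edges, the entropy rate of the random chain is
a stationary average of explicit local terms, up to an $L^1$ error of at most
$C/\min_v a_v$. Here $a_v$ is the total initial weight at $v$ and $C$ is an absolute
constant. On a $d$-regular graph with constant weight $a$, the formula reads
$\log(ad)-\Psi(a+1)$, where $\Psi$ is the digamma function. Complete graphs with
$a\to\infty$ attain the order $1/(ad)$ of the $L^1$ error for every $d\ge2$.

For constant weight $a$ and minimum degree $\delta$, we deduce that the Kullback--Leibler
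divergence rate of ERRW from simple random walk is asymptotic to
$(1-1/m)(\Psi(a+1)-\log a)$ as $a\delta\to\infty$, uniformly over all such graphs,
regular or not.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An edge-reinforced random walk (ERRW) leaves each vertex along an edge chosen in
proportion to its current weight, and each crossing adds $1$ to that weight. On a finite
graph it can be generated by first drawing random conductances $W$ and then running the
corresponding reversible chain \cite{KR,MOR}. Ding and Anantharam \cite{DA} used this to
show that the entropy rate $r(v_0,A)$ of the walk with root $v_0$ and initial weights
$A=(a_e)$ equals $\E[r(W)]$, where $r(W)$ is the entropy rate of the chain. They also proved
\begin{equation}
\label{eq:DA}
r(v_0,A)\le\sum_{e=\{i,j\}}
\frac{a_e\,\Gamma(b_i)\Gamma(b_j)}{2\,\Gamma(b_i+\frac12)\Gamma(b_j+\frac12)}
\Bigl(\log2+\tfrac12\Psi(b_i+\tfrac12)+\tfrac12\Psi(b_j+\tfrac12)-\Psi(a_e+1)\Bigr),
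\end{equation}
where $\Psi=\Gamma'/\Gamma$, $a_v=\sum_{e\ni v}a_e$, and $b_v=(a_v+1-\1(v=v_0))/2$.
On a $d$-regular graph with constant weights, the left side is at most $\log d$, while
the right side is linear in the number of vertices.

This paper asks how far \eqref{eq:DA} can be improved. The difficulty is that $r(W)$ is
an average over the stationary masses $\pi_v$ of vertices and $x_e$ of edges. These
depend on the whole environment and are correlated with the local entropies being
averaged. They can also be far from their unreinforced values: on a long path with fixed
constant weights, for example, the stationary distribution stays near the root. We show
that the effect of this bias on the local entropies can be computed without locating the
stationary mass.

We obtain the following results, for finite connected simple graphs with $m\ge2$ edges.
All constants are absolute.

\begin{itemize}
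\item \emph{Explicit lower and upper bounds.} Suppose $b_v>1$ for all $v$. Put
$\ell_e=\log2+\frac12\Psi(b_i)+\frac12\Psi(b_j)-\Psi(a_e+1)$ and
$K=\sum_v\E[\pi_v]/(b_v-1)$. Theorem~\ref{thm:explicit} gives
\[
-K\le r(v_0,A)-\sum_e\E[x_e]\,\ell_e\le3K.
\]
Thus the second factor in \eqref{eq:DA} is nearly right when the vertex weights are
large, and the first factor should be replaced by a probability vector.

\item \emph{A local formula for the quenched rate.} For all positive weights, $r(W)$ is
within $C\sum_v\E[\pi_v]/a_v$ in $L^1$ of
$\sum_v\pi_v\log a_v-\sum_ex_e\Psi(a_e+1)$ (Theorem~\ref{thm:L1}). When all edge weights
are large, the mean difference is $1/(2\sum_ea_e)$, up to an error that is a small
fraction of this bound (Theorem~\ref{thm:second}).

\item \emph{A universal cost of reinforcement.} For constant weight $a$ and minimum
degree $\delta$, the Kullback--Leibler (KL) divergence rate of ERRW from simple random
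walk is
\[
\Bigl(1-\frac1m\Bigr)\bigl(\Psi(a+1)-\log a\bigr)
\Bigl(1+O\Bigl(\frac1{\delta\min\{a,\sqrt a\}}\Bigr)\Bigr)
\]
(Corollary~\ref{cor:constant}). We also locate the Stein exponent for detecting
reinforcement from one trajectory (Corollary~\ref{cor:stein}).

\item \emph{Limits to further improvement.} On the complete graph of degree $d\ge2$, as
$a\to\infty$, no deterministic number approximates $r(W)$ in $L^1$ to better than order
$1/(ad)$. Stars show that the error need not vanish as the graph grows
(Proposition~\ref{prop:sharp}).
\end{itemize}

The estimates are informative when the vertex weights $a_v$ are large, although
individual edge weights may be arbitrarily small. For regular graphs with constant
weights the entropy formula is fully explicit. In general it involves the means
$\E[x_e]$, which we do not evaluate.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes
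notation. Section~\ref{sec:estimates} proves the estimates on the environment, which
Section~\ref{sec:entropy} applies to the entropy rate. Section~\ref{sec:constant} treats
constant weights and sharpness, and Section~\ref{sec:discussion} lists open problems.

\section{Related Work}
\label{sec:related}

The closest work is \cite{DA}. From it we take the identity $r(v_0,A)=\E[r(W)]$, a
mutual-information bound, and the idea of computing an information quantity from edge
and vertex Gamma fields. That idea is applied there to the KL divergence between
environment laws, where no stationary weights occur. The same authors bound the
fluctuations of the environment in \cite{DAest} in order to estimate $A$. We know of no
earlier graph-independent approximation of the entropy rate of the kind proved here.

For a Dirichlet probability vector, the mean entropy is a classical digamma expression
\cite{WW}. This settles the star, where the stationary mass of the center is
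deterministic. Bayesian treatments of Markov entropy rates include \cite{SCH}, which
uses a cross-entropy with fixed occupation weights, and \cite{PK}, which uses posterior
sampling and large-sample limits. The ERRW environment is the conjugate prior of
Diaconis and Rolles \cite{DR}, so our results also describe the entropy rate under that
prior and its posteriors.

Our tools have several sources. The density in Lemma~\ref{lem:density} is, for
$\sigma=0$, that of Sabot and Tarr\`es \cite{ST}, and the associated random
Schr\"odinger operator was introduced in \cite{STZ}. Conditioning it by Schur complements
is developed in \cite{SZ}, and Poudevigne-Auboiron \cite{Pou} uses a reduction to two
vertices to prove monotonicity. Ward identities for this field go back to Disertori,
Spencer, and Zirnbauer \cite{DSZ}. Our one-edge integration by parts is an instance of
Stein's method for the Gamma law \cite{DZ}. What we add is a way to use these identities
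under the stationary bias, with errors that sum over the graph through spanning trees
and unit currents.

\section{Preliminaries on ERRW}
\label{sec:prelim}

Throughout, $G=(V,E)$ is finite, connected and simple, with $n$ vertices and $m\ge2$
edges. We fix $v_0\in V$ and $A\in(0,\infty)^E$, define $a_v$ and $b_v$ as above, and put
$|A|:=\sum_ea_e$ and $\ua:=\min_ea_e$. The endpoints of an edge $e$ are called $i$ and
$j$. Logarithms are natural. The letter $C$ and the notation $O(\cdot)$ refer to
absolute constants.

\subsection{The random environment and the entropy rate}

For conductances $w\in(0,\infty)^E$, let $w_v:=\sum_{e\ni v}w_e$, and let $\tau(w)$ be
the sum over spanning trees of the product of their conductances.

\begin{theorem}[Magic formula \cite{KR,MOR}]
\label{thm:magic}
ERRW has the law of the chain started at $v_0$ with transition probabilities
$W_{ij}/W_i$, where $W_{e_0}=1$ for a fixed edge $e_0$ and $(\log W_e)_{e\ne e_0}$ has density
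\[
\frac1{Z_{v_0,A}}\prod_ew_e^{a_e}\prod_vw_v^{-b_v}\sqrt{\tau(w)},
\qquad
Z_{v_0,A}=\pi^{(n-1)/2}\,2^{\,n-1-|A|}\,\frac{\prod_e\Gamma(a_e)}{\prod_v\Gamma(b_v)}.
\]
\end{theorem}

Put $M:=\sum_eW_e$, $x_e:=W_e/M$, and $\pi_v:=W_v/(2M)$. By
\cite[Theorems~4.4 and~4.5]{DA}, the entropy rate of ERRW exists and
\begin{equation}
\label{eq:rate}
r(v_0,A)=\E[r(W)],\qquad r(W):=-\sum_ex_e\log\frac{W_e}{\sqrt{W_iW_j}}.
\end{equation}
The local formula and its error scale are
\[
h(W):=\sum_v\pi_v\log a_v-\sum_ex_e\Psi(a_e+1),
\qquad
\cE:=\sum_v\frac{\E[\pi_v]}{a_v}.
\]
Note that $1/|A|\le\cE\le1/\min_va_v$.

Let $t_e:=\partial\log\tau(W)/\partial\log W_e$. This is the probability that $e$ belongs
to a spanning tree sampled in proportion to its weight. By Kirchhoff's formula
\cite[Chapter~4]{LP}, $t_e=W_eR_{\mathrm{eff}}(i,j)$. In particular $t_e\ge W_e/W_i$.

\subsection{An auxiliary Gamma field}

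Fix $\sigma\in\{0,1\}$ such that $b_v+\sigma>1$ for all $v$. The choice $\sigma=1$ is
always allowed, and $\sigma=0$ gives better constants when it is available. Let
$S_v\sim\Gam(b_v+\sigma,1)$ be independent of each other and of $W$. Define
\[
z_v:=\sqrt{\frac{W_v}{2S_v}},\qquad
\beta_e:=\frac{W_e}{z_iz_j},\qquad
\theta_e:=\log\frac{z_i}{z_j},\qquad
y_e:=\beta_e\cosh\theta_e,\qquad
L_e:=\log\cosh\theta_e.
\]
Rescaling $W$ rescales $z$ and leaves the other four quantities unchanged, so we may
normalize $z$ as we like.

\begin{lemma}[Joint density]
\label{lem:density}
In the coordinates $\log\beta$ and $\log z$, the latter taken modulo constants, the
density of $(\beta,z)$ is proportional to
\begin{equation}
\label{eq:density}
\prod_e\beta_e^{a_e}e^{-\beta_e\cosh\theta_e}\cdot
\frac{z_{v_0}\sqrt{\tau(W)}}{\prod_vz_v}\cdot\prod_vS_v^\sigma,
\end{equation}
where $W_e=\beta_ez_iz_j$ and $S_v=W_v/(2z_v^2)$.
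\end{lemma}

\begin{proof}
The density of $(\log W,\log S)$ is proportional to that of Theorem~\ref{thm:magic} times
$\prod_vS_v^{b_v+\sigma}e^{-S_v}$. The successive changes $\log S\to\log z$ and
$\log W\to\log\beta$ have constant Jacobians, as does the change of normalization. Now use
$\prod_eW_e^{a_e}=\prod_e\beta_e^{a_e}\prod_vz_v^{a_v}$, $S_v/W_v=1/(2z_v^2)$, and
$\sum_vS_v=\sum_e\beta_e\cosh\theta_e$.
\end{proof}

Since $W_e/\sqrt{W_iW_j}=\beta_e/(2\sqrt{S_iS_j})$, formula \eqref{eq:rate} becomes
\begin{equation}
\label{eq:decomp}
r(W)-h(W)=\sum_v\pi_v\log\frac{2S_v}{a_v}-\sum_ex_eg_e+\sum_ex_eL_e,
\qquad g_e:=\log y_e-\Psi(a_e+1).
\end{equation}
We will bound the last two sums in terms of
\[
\kappa_v:=\frac{\pi_v}{S_v}=\frac{z_v^2}M,\qquad
\kappa:=\sum_v\kappa_v,\qquad
u_e:=\frac{x_e}{y_e}=\frac{2\kappa_i\kappa_j}{\kappa_i+\kappa_j}
=\frac{\kappa_i+\kappa_j}{2\cosh^2\theta_e}.
\]
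By independence, $\E[\kappa_v]=\E[\pi_v]/(b_v+\sigma-1)$. Put $K:=\E[\kappa]<\infty$.
Writing $a_v/2=(b_v+\sigma-1)+(\frac12-\sigma)+\frac12\1(v=v_0)$, we obtain
\begin{equation}
\label{eq:vertex}
\sum_ea_eu_e\cosh^2\theta_e=\sum_v\frac{a_v\kappa_v}2,
\qquad
\E\Bigl[\sum_v\frac{a_v\kappa_v}2\Bigr]=1+(\tfrac12-\sigma)K+\tfrac12\E[\kappa_{v_0}].
\end{equation}

\section{The Environment Under the Stationary Bias}
\label{sec:estimates}

We proceed in three steps. The first identifies edge quantities whose sum is at most a
multiple of $\kappa$. The other two reduce the terms of \eqref{eq:decomp} to these
quantities.

\paragraph{Step 1: summing over edges.}
For $i\sim j$, let $\eta_{ij}$ be the probability that the chain with conductances $W$,
started from $\pi$, visits $j$ before $i$. Time $0$ counts as a visit.

\begin{lemma}[Network inequalities]
\label{lem:network}
For every realization of $(W,S)$,
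\[
\sum_et_eu_e\le2\kappa,\qquad
\sum_ex_eu_e\le\frac\kappa2,\qquad
\sum_eu_e^2\le\frac{\kappa^2}2,\qquad
\sum_et_e(\eta_{ij}\kappa_i+\eta_{ji}\kappa_j)\le\kappa.
\]
\end{lemma}

\begin{proof}
In a spanning tree, assign each edge to its endpoint farther from $v_0$. This is a
bijection onto $V\setminus\{v_0\}$, and $u_e\le2\min\{\kappa_i,\kappa_j\}$. Averaging over
trees gives the first inequality, a weighted form of Foster's theorem. The next two
follow from $u_e\le\sqrt{\kappa_i\kappa_j}\le\kappa/2$, since $\sum_ex_e=1$ and $G$ is simple.

For the last, fix $i$, and let $\mathsf G$ be the inverse of the weighted Laplacian with
row and column $i$ deleted. The row sums of this reduced Laplacian are the $W_{ji}$, so
$\sum_{j\sim i}\mathsf G(v,j)W_{ji}=1$ for $v\ne i$. Also
$\mathsf G(v,j)=R_{\mathrm{eff}}(i,j)\,\P^W_v(\text{visit $j$ before $i$})$. Averaging over
$v$ with weights $\pi_v$ gives $\sum_{j\sim i}t_{ij}\eta_{ij}=1-\pi_i$. Multiply by
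$\kappa_i$ and sum over $i$.
\end{proof}

\paragraph{Step 2: varying one edge.}
We need the solution of the Gamma Stein equation for the logarithm.

\begin{lemma}[A Gamma kernel]
\label{lem:kernel}
Let $a>0$, let $p$ be the $\Gam(a+1,1)$ density, and let $g(y):=\log y-\Psi(a+1)$. There
is a nondecreasing function $k\ge0$ on $(0,\infty)$ such that $(pk)'=-pg$, and $pk$ is a
probability density with mean $a+\frac32$. Moreover,
\begin{equation}
\label{eq:kernel}
|k(y)-1|\le C\,\frac{1+|y-a|}{a+1},
\qquad
y\,|g(y)|\,|k(y)-1|\le C\Bigl(1+\frac{(y-a)^2}{a+1}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
This is proved in Appendix~\ref{app:kernel}.
\end{proof}

Write $k_e$ for $k(y_e)$ with $a=a_e$. Let $\cF_e$ be generated by the ratios of the $z_v$
and by $(\beta_f)_{f\ne e}$, and write $\E_e$ for $\E[\,\cdot\mid\cF_e]$. Put
\[
\lambda:=\tfrac12+2\sigma,\qquad
\rho_e:=\frac{t_e}2+\sigma\Bigl(\frac{W_e}{W_i}+\frac{W_e}{W_j}\Bigr)\le\lambda t_e.
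\]
When one edge is fixed, we drop its subscript.

\begin{lemma}[One-edge identities]
\label{lem:edge}
Fix $e$ and condition on $\cF_e$.
\begin{enumerate}
\item[(i)] Let $\varphi$ be a bounded $C^1$ function of $y$ such that $|y\varphi'|$ is
bounded by a polynomial. Put $\mathcal D\varphi:=(\rho-x)\varphi+y\varphi'$. Then
\[
\E_e[(x-au)\varphi]=\E_e[u\,\mathcal D\varphi],
\qquad
\E_e[xg\varphi]=\E_e[uk\,\mathcal D\varphi].
\]
\item[(ii)] For each $\omega\in\{u,ut,ux\}$,
\[
\E_e[\omega|k-1|]\le\frac C{\sqrt{a+1}}\,\E_e[\omega],
\qquad
\E_e[\omega\,y|g||k-1|]\le C\,\E_e[\omega].
\]
\item[(iii)] If $\sigma=0$, then $\E_e[utk]\le\E_e[ut]$ and $\E_e[uxk]\le\frac32\E_e[ux]$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:density}, the conditional density of $y$ is proportional to
$y^{a-1}e^{-y}R(y)$, where $R:=\sqrt\tau\,(S_iS_j)^\sigma$. The functions
$\tau=\tau_0+\tau_1y$, $S_i$ and $S_j$ are affine in $y$ with nonnegative coefficients,
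and $yR'/R=\rho$. Since $m\ge2$, there is an $\cF_e$-measurable $N>0$ such that
\[
u=\frac1{y+N},\qquad x=\frac y{y+N},\qquad t=\frac{\tau_1y}{\tau_0+\tau_1y}.
\]

For (i), the conditional density multiplied by $x$ is proportional to $pRu$, and
$(Ru\varphi)'=Ru\,\mathcal D\varphi/y$. Integrate $Ru\varphi$ by parts against
$-p'=(1-a/y)p$, and then against $-(pk)'=pg$. The boundary terms vanish because $p(0)=0$
and $p$ decays exponentially.

For (ii), let $\langle\cdot\rangle$ be the mean for the density proportional to
$y^{a-1}e^{-y}R\omega$. The function $\nu:=y(\log(R\omega))'$ equals $\rho-x$,
$\rho-x+1-t$, or $\rho+1-2x$, so $|\nu|\le4$. Integrating the derivative of
$y^ae^{-y}R\omega\,(y-a)$ gives
\[
\langle(y-a)^2\rangle=a+\langle(\nu+1)(y-a)\rangle\le a+5\langle(y-a)^2\rangle^{1/2}.
\]
Hence $\langle(y-a)^2\rangle\le2a+25$, and (ii) follows from \eqref{eq:kernel}.

For (iii), the density just used is proportional to $p\cdot\tau^{-1/2}u$ when $\omega=ut$,
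and to $yp\cdot(\sqrt\tau/y)u^2$ when $\omega=ux$. In each case the factor after the dot
is nonincreasing, while $k$ is nondecreasing. By Chebyshev's association inequality,
$\langle k\rangle$ is at most $\int pk=1$ in the first case. In the second it is at most
$\int ypk/\int yp=(a+\frac32)/(a+1)\le\frac32$.
\end{proof}

Taking $\varphi=1$ in (i) gives
\begin{equation}
\label{eq:one}
\E_e[x]=\E_e[(a+\rho-x)u],\qquad \E_e[xg]=\E_e[uk(\rho-x)].
\end{equation}
Summing the first identity over $e$ yields
$\sum_ea_e\E[u_e]=1-\sum_e\E[(\rho_e-x_e)u_e]$. We subtract this from \eqref{eq:vertex}.
The leading terms cancel, and Lemma~\ref{lem:network} gives
\begin{equation}
\label{eq:J}
J:=\sum_ea_e\E[u_e\sinh^2\theta_e]
=(\tfrac12-\sigma)K+\tfrac12\E[\kappa_{v_0}]+\sum_e\E[(\rho_e-x_e)u_e]
\le(1+2\lambda)K.
\end{equation}

\paragraph{Step 3: varying one gradient.}
The bound \eqref{eq:J} says little about edges with very small $a_e$. To handle them, we
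vary $\theta_e$ and let the rest of $z$ follow harmonically.

\begin{lemma}[Gradient estimates]
\label{lem:gradient}
Let $c_0:=2$ and $c_1:=6$. For every edge $e$,
\begin{equation}
\label{eq:grad1}
\E[t_eu_eL_e]\le c_\sigma\,\E[t_e(\eta_{ij}\kappa_i+\eta_{ji}\kappa_j)].
\end{equation}
If $\sigma=0$, then also
\begin{equation}
\label{eq:grad2}
\E[x_e\sinh^2\theta_e\tanh^2\theta_e]\le5\,\E[u_e\sinh^2\theta_e].
\end{equation}
\end{lemma}

\begin{proof}
Let $V':=V\setminus\{i,j\}$, and normalize $z$ by $z_i=e^{\theta/2}$ and
$z_j=e^{-\theta/2}$. We prove both bounds conditionally on the $\sigma$-field $\cG$
generated by $\beta$ and $(S_v)_{v\in V'}$. Write $\E'$ for $\E[\,\cdot\mid\cG]$.

\smallskip\noindent\emph{The conditional law.}
Let $H$ be the symmetric matrix with $H_{vv}=2S_v$, $H_{vl}=-\beta_{vl}$ for $v\sim l$, and
all other entries zero. Then $(z_vH_{vl}z_l)$ is the Laplacian of $W$. So $Hz=0$, and the
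block $H'$ indexed by $V'$ is positive definite. A positive definite matrix with this
sign pattern has a nonnegative inverse, which is strictly positive within each component
of $G[V']$. Solving $Hz=0$ on $V'$ therefore gives
\[
z=z_i\zeta^i+z_j\zeta^j,
\]
where $\zeta^i,\zeta^j$ are nonnegative $\cG$-measurable vectors. They equal $(1,0)$ and
$(0,1)$ on $(i,j)$, and $H\zeta^i=H\zeta^j=0$ on $V'$.

Conversely, every $(S_v)_{v\in V'}$ for which $H'$ is positive definite yields a positive
$z$ in this way, because each component of $G[V']$ is adjacent to $i$ or $j$. Thus, for
fixed $\beta$ and $\theta$, the map $(\log z_v)_{v\in V'}\mapsto(S_v)_{v\in V'}$ is a
bijection onto a set that does not depend on $\theta$. Since
$\partial(2S_v)/\partial\log z_l=-H_{vl}z_l/z_v$, its Jacobian has absolute value
$2^{-|V'|}\det H'$, which is $\cG$-measurable.

The Schur complement of $H$ on $\{i,j\}$ has a $\cG$-measurable off-diagonal entry
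$-\gamma$, with $\gamma\ge\beta_e$. It annihilates $(z_i,z_j)$, so its diagonal entries
are $\gamma e^{-\theta}$ and $\gamma e^\theta$. Hence $2S_i-\gamma e^{-\theta}$ and
$2S_j-\gamma e^\theta$ are nonnegative and $\cG$-measurable. The effective conductance
between $i$ and $j$ is $\gamma z_iz_j$, so $t=\beta_e/\gamma$ is $\cG$-measurable too. The
matrix-tree theorem gives $\tau(W)=\gamma\det H'\prod_{v\in V'}z_v^2$.

We substitute these facts and $\sum_f\beta_f\cosh\theta_f=\sum_vS_v$ into
\eqref{eq:density}. The conditional density of $\theta$ is then proportional to
\[
e^{-\gamma\cosh\theta}Q(\theta),\qquad Q:=z_{v_0}(S_iS_j)^\sigma.
\]
Here $Q$ is a nonnegative combination of exponentials $e^{s\theta}$ with
$|s|\le\frac12+\sigma$.

\smallskip\noindent\emph{The total conductance.}
The sum $M$ is a quadratic form in $(z_i,z_j)$ with nonnegative $\cG$-measurable
coefficients. Thus
\[
M(\theta)=M_+e^\theta+M_\circ+M_-e^{-\theta}\le M(0)e^{|\theta|},
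\qquad u=\frac1{M\cosh\theta}.
\]
The function $v\mapsto z_j\zeta^j_v/z_v$ is $W$-harmonic on $V'$, with values $0$ at $i$
and $1$ at $j$. It is therefore the probability of visiting $j$ before $i$ from $v$.
Differentiating the quadratic form gives
$z_j\,\partial M/\partial z_j=\sum_vW_vz_j\zeta^j_v/z_v=2M\eta_{ij}$. So
$2M\eta_{ij}=M_\circ+2M_-e^{-\theta}$, and symmetrically
$2M\eta_{ji}=M_\circ+2M_+e^\theta$. Consequently
\begin{equation}
\label{eq:eta}
\eta_{ij}\kappa_i+\eta_{ji}\kappa_j=\frac{M_++M_\circ\cosh\theta+M_-}{M^2}\ge\frac{M(0)}{M^2}.
\end{equation}

\smallskip\noindent\emph{Proof of \eqref{eq:grad1}.}
On $[0,\infty)$, the function
$e^{-\gamma\cosh\theta}(Q(\theta)+Q(-\theta))e^{-(1/2+\sigma)\theta}$ is nonincreasing.
After the conditional law is reweighted by $e^{-2|\theta|}$, the variable $|\theta|$ is
therefore stochastically dominated by an exponential variable of rate $\frac32-\sigma$.
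Since $L/\cosh\theta\le2|\theta|e^{-|\theta|}$, we get
\[
\E'\Bigl[\frac{L^2}{\cosh^2\theta}\Bigr]
\le\frac8{(\frac32-\sigma)^2}\,\E'[e^{-2|\theta|}]
\le c_\sigma^2M(0)^2\,\E'[M^{-2}].
\]
By Cauchy--Schwarz, $\E'[uL]\le c_\sigma M(0)\E'[M^{-2}]$. Apply \eqref{eq:eta}, multiply
by $t$, and take expectations.

\smallskip\noindent\emph{Proof of \eqref{eq:grad2}.}
Let $f:=\sinh\theta\tanh^2\theta$. Then $|f|\le\sinh^2\theta/\cosh\theta$ and
$0\le f'\le3\sinh^2\theta/\cosh\theta$. For $\sigma=0$ we have
$|(\log(Q/M))'|\le\frac32$. Integration by parts gives
\[
\E'\Bigl[\frac{\gamma f\sinh\theta}M\Bigr]
\le\E'\Bigl[\frac{f'+\frac32|f|}M\Bigr]\le\tfrac92\,\E'[u\sinh^2\theta].
\]
The claim follows because $x=\beta_e/M\le\gamma/M$.
\end{proof}

The variable $L_e$ is $\cF_e$-measurable, and $0\le L_e\le\frac12\sinh^2\theta_e$. Hence
\eqref{eq:one}, \eqref{eq:grad1} and Lemma~\ref{lem:network} give
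\begin{equation}
\label{eq:B}
0\le B:=\sum_e\E[x_eL_e]=\sum_e\E[(a_e+\rho_e-x_e)u_eL_e]\le\tfrac12J+\lambda c_\sigma K.
\end{equation}
In particular $x_eL_e$ is integrable. So is $x_eg_e$, because each summand of $r(W)$ is
bounded and each $\log S_v$ is integrable.

\section{Entropy Rate of ERRW}
\label{sec:entropy}

\subsection{Explicit lower and upper bounds}

\begin{theorem}[Two-sided bound]
\label{thm:explicit}
Assume $b_v>1$ for all $v$, and let
$\ell_e:=\log2+\frac12\Psi(b_i)+\frac12\Psi(b_j)-\Psi(a_e+1)$. Then
\[
-\sum_v\frac{\E[\pi_v]}{b_v-1}\le r(v_0,A)-\sum_e\E[x_e]\,\ell_e\le3\sum_v\frac{\E[\pi_v]}{b_v-1}.
\]
\end{theorem}

\begin{proof}
Take $\sigma=0$. By independence, $\E[\pi_v\log S_v]=\E[\pi_v]\Psi(b_v)$. So
\eqref{eq:decomp} and \eqref{eq:one} give
\begin{equation}
\label{eq:exact}
r(v_0,A)-\sum_e\E[x_e]\,\ell_e=B-\frac12\sum_e\E[u_et_ek_e]+\sum_e\E[u_ex_ek_e].
\end{equation}
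By \eqref{eq:J} and \eqref{eq:B}, we have $J\le2K$ and $0\le B\le2K$. By
Lemmas~\ref{lem:edge}(iii) and~\ref{lem:network}, the second term on the right lies in
$[-K,0]$ and the third in $[0,\frac34K]$.
\end{proof}

\begin{remark}
Let $G$ be $d$-regular with constant weight $a$, where $ad>2$. Since
$\Psi(b)-1/(b-1)=\Psi(b-1)$, the theorem gives
\[
\Psi\Bigl(\frac{ad}2-1\Bigr)\le r(v_0,A)-\log2+\Psi(a+1)\le\Psi\Bigl(\frac{ad+1}2\Bigr)+\frac6{ad-2}.
\]
For comparison, when $a\ge1$ the right side of \eqref{eq:DA} is at least
$\frac n3(\log(ad)-\Psi(a+1))$. This follows from $\Gamma(b+\frac12)\le\sqrt b\,\Gamma(b)$
and $\Psi(b+\frac12)>\log b$.
\end{remark}

\subsection{The quenched entropy rate}

The approximation also holds before we average over the environment, and then for all
positive weights.

\begin{theorem}[Local formula]
\label{thm:L1}
There is an absolute constant $C$ such that, for every finite connected simple graph
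with at least two edges, every root, and all positive initial weights,
\[
\E\bigl|r(W)-h(W)\bigr|\le C\,\cE.
\]
\end{theorem}

\begin{proof}
Take $\sigma=1$, so that $K=\sum_v\E[\pi_v]/b_v\le2\cE$. Define
\[
U:=\sum_e(x_eg_e+a_eu_e-x_e)=\sum_eu_e\,(y_eg_e+a_e-y_e).
\]
By \eqref{eq:decomp} and the first identity in \eqref{eq:vertex},
\[
r(W)-h(W)=\sum_v\pi_v\Bigl(\log\frac{2S_v}{a_v}+\frac{a_v}{2S_v}-1\Bigr)
-\sum_ea_eu_e\sinh^2\theta_e+\sum_ex_eL_e-U.
\]
The expression in parentheses is nonnegative and independent of $\pi_v$. Since
$\Psi(b_v)\le\log b_v$ and $a_v\le2b_v\le a_v+1$, its mean satisfies
\[
\log\frac2{a_v}+\Psi(b_v)+\frac1{b_v}+\frac{a_v}{2b_v}-1\le\frac3{a_v}.
\]
Hence $\E|r(W)-h(W)|\le3\cE+J+B+\E|U|$. By \eqref{eq:J} and \eqref{eq:B}, it remains to
show that $\E|U|\le CK$.

Let $F(s):=s/\sqrt{1+s^2}$ and $\varphi:=F(U/\kappa)$. Then $|F|\le1$, $0\le F'\le1$, and
$|U|\le\kappa+U\varphi$. All the ratios $u_f/\kappa$ depend on $z$ alone. Given $\cF_e$, we
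therefore have
\[
\frac{\partial\varphi}{\partial y_e}=F'(U/\kappa)\,\frac{u_e}\kappa\,g_e,
\]
where $u_e/\kappa$ is constant. Subtracting the two identities in
Lemma~\ref{lem:edge}(i), and then using part (ii), gives
\begin{align*}
\E_e[(xg+au-x)\varphi]&=\E_e[u(k-1)\mathcal D\varphi]\\
&\le\E_e[(\lambda ut+ux)|k-1|]+\frac u\kappa\,\E_e[u\,y|g||k-1|]
\le C\,\E_e\Bigl[ut+ux+\frac{u^2}\kappa\Bigr].
\end{align*}
Take expectations and sum over $e$. Lemma~\ref{lem:network} yields $\E[U\varphi]\le CK$,
and so $\E|U|\le CK$.
\end{proof}

\subsection{The finite-size correction}

For bounded degrees and large weights, $\cE$ has the same order as the entropy lost to
reinforcement. The next result gives a smaller error for the mean in this regime.

\begin{theorem}[Second-order term]
\label{thm:second}
Under the assumptions of Theorem~\ref{thm:L1},
\[
\Bigl|r(v_0,A)-\E[h(W)]-\frac1{2|A|}\Bigr|\le\frac{C\,\cE}{\sqrt{1+\ua}}.
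\]
\end{theorem}

\begin{proof}
If $\ua<4$, this follows from Theorem~\ref{thm:L1} and $1/|A|\le\cE$. Assume $\ua\ge4$ and
take $\sigma=0$. Then $2\cE\le K\le4\cE$. We write $\approx$ for equality up to
$O(K/\sqrt\ua)$. By \eqref{eq:J},
\[
J_0:=\sum_e\E[u_e\sinh^2\theta_e]\le2K/\ua.
\]

\smallskip\noindent\emph{The oscillation of $\kappa_v$.}
Let $\Omega:=\sum_et_e|\kappa_i-\kappa_j|$. We have
\[
|\kappa_i-\kappa_j|=2u_e|\sinh\theta_e|\cosh\theta_e
\le u_e\bigl(\ua^{-1/2}+(\sqrt\ua+2)\sinh^2\theta_e\bigr).
\]
Hence $\E[\Omega]\le2K/\sqrt\ua+(\sqrt\ua+2)J_0\approx0$. A spanning tree connects all
vertices, and $u_e$ lies between $\kappa_i$ and $\kappa_j$. Averaging over spanning trees
as in Lemma~\ref{lem:network} therefore gives
\[
\max_v\kappa_v-\min_v\kappa_v\le\Omega,
\qquad
\Bigl|\sum_et_eu_e-(\kappa-\kappa_{v_0})\Bigr|\le\Omega.
\]
The variables $\kappa_{v_0}$, $\sum_ex_eu_e$ and $\sum_va_v\kappa_v/(2|A|)$ all lie between
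$\min_v\kappa_v$ and $\max_v\kappa_v$. By \eqref{eq:vertex}, the mean of the last one is
within $K/|A|$ of $1/|A|$. Thus
\begin{equation}
\label{eq:flat}
\E[\kappa_{v_0}]\approx\sum_e\E[x_eu_e]\approx\frac1{|A|},
\qquad
\sum_e\E[t_eu_e]\approx K-\frac1{|A|}.
\end{equation}
Substituting into \eqref{eq:J} gives $J\approx K-1/|A|$.

\smallskip\noindent\emph{The term $B$.}
Put $q_e:=\frac12\sinh^2\theta_e-L_e$. The inequality $\log(1+s)\ge s/(1+s)$ shows that
$0\le q_e\le\frac12\sinh^2\theta_e\tanh^2\theta_e$. Since $q_e$ is $\cF_e$-measurable,
\eqref{eq:one} and \eqref{eq:grad2} give
\[
\sum_ea_e\E[u_eq_e]\le\sum_e\E[(x_e+u_e)q_e]\le3J_0.
\]
The identity in \eqref{eq:B} now gives $B=\sum_ea_e\E[u_eL_e]+O(J_0)=\frac12J+O(J_0)$.

\smallskip\noindent\emph{Conclusion.}
By Lemmas~\ref{lem:edge}(ii) and~\ref{lem:network}, replacing each $k_e$ by $1$ in
\eqref{eq:exact} costs $O(K/\sqrt\ua)$. Therefore
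\[
r(v_0,A)-\sum_e\E[x_e]\,\ell_e
\approx\frac12\Bigl(K-\frac1{|A|}\Bigr)-\frac12\Bigl(K-\frac1{|A|}\Bigr)+\frac1{|A|}
=\frac1{|A|}.
\]
The expansion of the digamma function gives
$\log2+\Psi(b_v)-\log a_v=-\1(v=v_0)/a_v+O(a_v^{-2})$. With \eqref{eq:flat}, this implies
\[
\sum_e\E[x_e]\,\ell_e-\E[h(W)]\approx-\frac{\E[\pi_{v_0}]}{a_{v_0}}
=-\Bigl(\frac12-\frac1{a_{v_0}}\Bigr)\E[\kappa_{v_0}]\approx-\frac1{2|A|}.
\]
Adding the last two displays proves the theorem.
\end{proof}

\section{Constant Initial Weights}
\label{sec:constant}

In this section $a_e=a$ for all $e$, and $\delta$ is the minimum degree of $G$. Let
$\Perrw^T$ and $\Psrw^T$ be the laws of the first $T$ steps of ERRW and of simple random
walk from $v_0$. Define
\[
D(W):=\sum_v\pi_v\log\deg(v)-r(W),\qquad c(a):=\Psi(a+1)-\log a.
\]
Simple random walk gives a path $X_0^T$ probability $\prod_{t<T}\deg(X_t)^{-1}$. By
\eqref{eq:rate} and the ergodic theorem,
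$T^{-1}\mathrm{KL}(\Perrw^T\|\Psrw^T)\to\E[D(W)]$.

\subsection{The cost of reinforcement}

\begin{corollary}[Universal divergence rate]
\label{cor:constant}
For every finite connected simple graph with $m\ge2$ edges and every constant weight $a>0$,
\[
\E|D(W)-c(a)|\le\frac C{a\delta},
\qquad
\Bigl|\frac{\E[D(W)]}{(1-1/m)\,c(a)}-1\Bigr|\le\frac C{\delta\min\{a,\sqrt a\}}.
\]
In particular, if $G$ is $d$-regular, then $\E|r(W)-\log(ad)+\Psi(a+1)|\le C/(ad)$.
\end{corollary}

\begin{proof}
We have $D(W)-c(a)=h(W)-r(W)$ and $\cE\le1/(a\delta)$, so Theorem~\ref{thm:L1} gives the
first and last bounds. For the second, note that $m\ge\max\{2,\delta\}$ and
$c(a)\ge\log(1+\frac1{2a})\ge1/(2a+1)$. When $a<1$, it then follows from the first bound.
When $a\ge1$, Theorem~\ref{thm:second} and $c(a)=1/(2a)+O(a^{-2})$ give
\[
\E[D(W)]=c(a)-\frac1{2ma}+O\Bigl(\frac1{\delta a^{3/2}}\Bigr)
=\Bigl(1-\frac1m\Bigr)c(a)+O\Bigl(\frac1{\delta a^{3/2}}\Bigr).
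\]
Divide by $(1-1/m)c(a)\ge1/(6a)$.
\end{proof}

For the classical choice $a=1$, the constant $c(1)=0.4227\ldots$ is one minus Euler's
constant.

Since ERRW is a mixture of chains, its mean divergence rate does not by itself determine
an error exponent for one trajectory. The $L^1$ bound fills this gap. Let
$\mathrm{err}_T(\varepsilon)$ be the least $\Psrw^T$-probability of a set of paths whose
$\Perrw^T$-probability is at least $1-\varepsilon$.

\begin{corollary}[Single-trajectory Stein exponent]
\label{cor:stein}
In the setting of Corollary~\ref{cor:constant}, let $0<\varepsilon<1$ and
$\varepsilon':=\min\{\varepsilon,1-\varepsilon\}$. The lower and upper limits of
$-T^{-1}\log\mathrm{err}_T(\varepsilon)$ as $T\to\infty$ are both within
$C/(a\delta\varepsilon')$ of $c(a)$.
\end{corollary}

\begin{proof}
Let $\iota_T$ be the logarithm of the ratio of the quenched to the annealed probability
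of $X_0^T$. Its mean is the mutual information $I(W;X_0^T)$, which is at most
$(2m-1)\log(T+1)$ by \cite[Lemma~4.3]{DA}. Also $\E[e^{-\iota_T}]\le1$. Hence
$\iota_T/T\to0$ in $L^1$. By the ergodic theorem,
$\Lambda_T:=\log(\Perrw^T/\Psrw^T)(X_0^T)$ satisfies $\Lambda_T/T\to D(W)$ in probability
under ERRW.

Let $s:=2C/(a\delta\varepsilon')$, with $C$ from Corollary~\ref{cor:constant}. By Markov's
inequality, the set $\mathcal A:=\{|\Lambda_T/T-c(a)|\le s\}$ has $\Perrw^T$-probability at
least $1-\frac34\varepsilon'$ for large $T$. So it is admissible, and
$\Psrw^T(\mathcal A)\le e^{-T(c(a)-s)}$. Any admissible set meets $\mathcal A$ in a set of
$\Perrw^T$-probability at least $\varepsilon'/4$. Its $\Psrw^T$-probability is therefore at
least $\frac14\varepsilon'e^{-T(c(a)+s)}$.
\end{proof}

\subsection{Tightness of the error term}

\begin{proposition}[Complete graphs and stars]
\label{prop:sharp}
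\leavevmode
\begin{enumerate}
\item[(i)] On a fixed connected $d$-regular graph with $d\ge2$, the variable $2maD(W)$
converges in law to $\chi^2_{m-1}$ as $a\to\infty$. Consequently there is an absolute
$c_*>0$ such that, on the complete graph of any degree $d\ge2$,
\[
\liminf_{a\to\infty}\ ad\,\inf_{s\in\mathbb R}\E|r(W)-s|\ge c_*.
\]
\item[(ii)] On the star with $m$ edges rooted at its center,
$\E[D(W)]=\frac12(c(a/2)-c(ma/2))$. For each fixed $a$, the limit as $m\to\infty$ is
strictly smaller than $c(a)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $P_v$ be the transition vector at $v$. Then
$D(W)=\sum_v\pi_v\mathrm{KL}(P_v\|\mathrm{unif})$. Put
$D^*:=n^{-1}\sum_v\mathrm{KL}(\mathrm{unif}\|P_v)$, so that
$\prod_e(W_e/\sqrt{W_iW_j})=d^{-m}e^{-mD^*}$. Apart from its normalizing constant $Z(a)$,
the density in Theorem~\ref{thm:magic} depends on $a$ only through the $a$th power of this
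product. By Stirling's formula, $Z(a)\,d^{ma}a^{(m-1)/2}$ has a finite positive limit.
Thus, for $s\ge0$,
\[
\E[e^{-smaD^*}]=d^{mas}\,\frac{Z(a(1+s))}{Z(a)}\longrightarrow(1+s)^{-(m-1)/2},
\]
and $2maD^*$ converges in law to $\chi^2_{m-1}$. When $D^*\to0$, all the $P_v$ tend to
uniform vectors, and hence so does $\pi$. The two directions of KL divergence agree to
second order, so $D(W)/D^*\to1$ in probability. This proves the first assertion.

Let $\Xi$ and $\Xi'$ be independent $\chi^2_{m-1}$ variables. Since $r(W)=\log d-D(W)$, the
triangle inequality and Fatou's lemma give
\[
\liminf_{a\to\infty}\ 2ma\,\inf_s\E|r(W)-s|\ge\tfrac12\E|\Xi-\Xi'|.
\]
The right side is positive for each $m$, and by the central limit theorem it is at least
an absolute constant times $\sqrt m$. The complete graph has $m=d(d+1)/2\le d^2$, which
gives the second assertion.

For (ii), the center has stationary mass $\frac12$. Each excursion adds $2$ to the weight
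of one edge, so the transition vector at the center is Dirichlet with all parameters
$a/2$. Its mean entropy is $\Psi(ma/2+1)-\Psi(a/2+1)$ \cite{WW}, which gives the formula.
The limit is $\frac12c(a/2)$, and the duplication formula gives
$c(a)-\frac12c(a/2)=\frac12\bigl(\Psi(\frac{a+1}2)-\log\frac a2\bigr)>0$.
\end{proof}

\section{Discussion and Open Problems}
\label{sec:discussion}

When the vertex weights are large, the geometry of the graph affects the entropy rate
mainly by deciding where the stationary mass lies. For constant weights, even this
dependence disappears from the leading term of the divergence rate, which retains only
the factor $1-1/m$. On a fixed regular graph, the value $(m-1)/(2ma)$ for large $a$ is
what the $\chi^2$ limit in Proposition~\ref{prop:sharp} suggests.
Corollary~\ref{cor:constant} shows that it remains correct however fast the graph grows
with $a$.

Three questions remain open. First, we do not know the best constants in
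Theorem~\ref{thm:explicit}, or whether $\sqrt{1+\ua}$ can be replaced by $1+\ua$ in
Theorem~\ref{thm:second}. Second, the $L^1$ error has optimal order in the regime of
Proposition~\ref{prop:sharp}(i), but the error of the mean on $d$-regular graphs may be
smaller than $1/d$ for fixed $a$. Third, when the vertex weights are small, our error
terms are too large to be informative, and a different approximation is needed.

\appendix
\section{Proof of Lemma~\ref{lem:kernel}}
\label{app:kernel}

\begin{proof}
Let $\xi$ be the product of a uniform variable on $[0,1]$ and an independent standard
exponential variable. Then $\E\xi=\frac12$, $\E\xi^2=\frac23$, and
$\E e^{s\xi}=-\log(1-s)/s$ for $s<1$. Define
\[
k(y):=\E\bigl[(1-\xi/y)_+^a\,e^\xi\bigr].
\]
This function is nonnegative and nondecreasing. Moreover $p(y)k(y)=\E[p(y-\xi)]$ is the
density of the sum of $\xi$ and an independent $\Gam(a+1,1)$ variable. It is continuous,
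has mean $a+\frac32$, and has Laplace transform $(1+s)^{-a-1}\log(1+s)/s$. Since
$pg=\partial p/\partial a$, the function $y\mapsto-\int_0^ypg$ has the same Laplace
transform. Hence $(pk)'=-pg$. It remains to prove \eqref{eq:kernel}.

\smallskip\noindent\emph{The case $a\le1$.}
The density of $\xi$ at $s$ is
\[
e^{-s}\int_0^\infty\frac{e^{-v}}{s+v}\,dv\le\frac{\sqrt\pi\,e^{-s}}{2\sqrt s},
\]
because $s+v\ge2\sqrt{sv}$. So $k(y)\le\sqrt{\pi y}$. Together with
$|g(y)|\le1+|\log y|$, this gives both bounds.

\smallskip\noindent\emph{The case $a>1$.}
By the inequality between the geometric and logarithmic means,
\[
k(y)\le\E e^{(1-a/y)\xi}=\frac{(y/a)\log(y/a)}{y/a-1}\le\sqrt{y/a}\le1+\frac{|y-a|}a.
\]
On $\{\xi\le y/2\}$, the bound $\log(1-v)\ge-v-v^2$ for $0\le v\le\frac12$ gives
$(1-\xi/y)^ae^\xi\ge1-\xi|y-a|/y-a\xi^2/y^2$. Since $\P(\xi>y/2)\le1/y$, it follows that
\[
k(y)\ge1-\frac{1+|y-a|}y-\frac a{y^2}.
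\]
These estimates prove the first bound in \eqref{eq:kernel} for $y\ge a/2$. For $y<a/2$ it
follows from $0\le k\le1$.

For the second bound, use $\log a<\Psi(a+1)<\log(a+1)$ and consider three ranges.
\begin{itemize}
\item If $a/2\le y\le2a$, then $|g|\le2(1+|y-a|)/a$. The first bound gives
$y|g||k-1|\le C(1+|y-a|)^2/a$.
\item If $y>2a$, then $|g|$ and $|k-1|$ are at most $\sqrt{y/a}$. So
$y|g||k-1|\le y^2/a\le4(y-a)^2/a$.
\item If $y<a/2$, then $y|g||k-1|\le y\log\frac{a+1}y\le a+1\le8(y-a)^2/a$.
\end{itemize}
Since $a+1\le2a$, this proves \eqref{eq:kernel}.
\end{proof}

\end{document}
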